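# Klimov's Problem Beyond Poisson Arrivals: A Complexity Dichotomy and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract—We study the average cost of nonidling, nonpreemptive policies in a single-server multiclass queue with Bernoulli feedback, when batches of customers arrive at the epochs of a renewal process. For exponential interarrival times, the achievable region has a description of quadratic size and the problem is solvable in polynomial time. We prove a converse. Fix any other interarrival distribution $F$ with finite mean and with $F(t)=O(t^\kappa)$ at the origin for some $\kappa>0$. Then the optimal cost has no fully polynomial approximation scheme unless P = PSPACE. Moreover, with no complexity assumption, linear descriptions of the achievable region can require $2^{R^{\Omega(1)}}$ inequalities for $R$ classes, even with auxiliary variables. Finally, when customers arrive one at a time at equal intervals, it is undecidable whether a given priority policy is optimal subject to one linear side constraint.**

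## I. Introduction

Suppose that one server attends to $R$ classes of customers, that a served customer either leaves or changes class at random, and that we wish to minimize a weighted sum of the mean queue lengths. When arrivals are Poisson, this problem is completely solved. Klimov [12] showed that a strict priority rule is optimal, and Weiss [20] extended the result to branching bandits. The achievable region of mean queue lengths is an extended polymatroid [2]. Bertsimas, Paschalidis, and Tsitsiklis [3] described it with $O(R^2)$ variables and constraints, and so solved the problem with side constraints in polynomial time.

These results place hardly any restriction on the service times, but they all require Poisson arrivals. In [3, Sec. II] it is suggested that the theory cannot be taken further, because the conservation laws fail for other arrival streams. That observation concerns one method. It leaves open whether another formulation or algorithm could handle, say, Erlang arrivals with two phases. We show that the obstruction lies in the problem itself. Once batches are allowed, it is present for every nonexponential interarrival distribution that satisfies a mild condition at the origin.

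Some positive results do survive without Poisson arrivals. For memoryless service times, preemption, and no feedback, priority rules remain optimal and the region remains a polyhedron [5], [8]. Hong and Scully [10] bound the suboptimality of the Gittins rule under renewal arrivals and obtain heavy-traffic optimality under moment conditions. Our results are consistent with these, since they use feedback and concern high accuracy.

On the negative side, the closest work is that of Papadimitriou and Tsitsiklis [17]. They prove that controlling closed networks with many servers is EXP-complete and that restless bandits are PSPACE-hard. Other hardness results for stochastic scheduling appear in [15], [16]. Gamarnik and Katz [9] use counter machines to prove that stability is undecidable for a class of networks under priority policies. Rothvoß [18] shows by counting that some matroid polytopes have no small description; those polytopes do not come from queues. A precedent for a converse of our type is the theorem that index rules for bandits require geometric discounting [1]. We know of no earlier hardness result for Klimov's problem with a fixed interarrival distribution.

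Our contributions are the following. All concern nonidling, nonpreemptive policies. The first two allow batch arrivals and hold for each fixed nonexponential distribution satisfying Assumption A below.

1) Unless P = PSPACE, the optimal cost cannot be found within a factor $1+\delta$ in time polynomial in the input length and $1/\delta$ (Theorem 5.2).
2) The achievable region is not, in general, the projection of a polyhedron with polynomially many inequalities. This remains true up to a suitable inverse polynomial error (Theorem 5.3).
3) With single arrivals and deterministic interarrival and service times, optimality of a given priority policy under one side constraint is undecidable (Theorem 6.4).

Section II defines the model. Section III shows that a non-Poisson stream makes linear holding costs depend nonlinearly on the time at which a service starts. Section IV constructs a hard scheduling game with such costs, and Section V embeds it in the queue. Section VI treats deterministic arrivals, and Section VII discusses what remains open.

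## II. Problem Formulation

Arrival epochs form a renewal process with interarrival distribution $F$, with an arrival at time zero.

*Assumption A:* The mean of $F$ is finite, and the time unit is chosen to make it one. For some $\kappa\in(0,1]$, we have $F(t)=O(t^\kappa)$ as $t\downarrow0$.

This covers phase-type, gamma, Weibull, lognormal, uniform, and deterministic interarrival times.

At each epoch a batch is drawn independently from a finite list. A class $i$ service takes an independent positive time, distributed as a finite mixture of constants and exponentials. The customer then joins class $j$ with probability $p_{ij}$, or leaves. An *instance* lists these data and holding costs $c_i\ge0$ as rational numbers. The distribution $F$ is fixed and is not part of the instance. The load is less than one.

A *cycle* runs from one arrival that finds the system empty to the next. If the server never idles while work is present, the cycles do not depend on the order of service.

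*Definition 2.1:* A *policy* is a nonidling, nonpreemptive, nonanticipative rule, possibly randomized, that starts afresh in each cycle. It may use the whole history of the current cycle, including an arrival that coincides with a decision time.

Let $n_i$ be the time average of the number of class $i$ customers present. The *achievable region* $X$ is the set of vectors $n$ produced by policies. The *optimal cost* is $\inf_{n\in X}c'n$.

If $F$ is exponential, the model is a branching bandit: the batches arriving during a service are counted among its offspring. By [3, Secs. V–VII], $X$ is then an affine image of an explicit polyhedron with $O(R^2)$ variables and constraints. The optimal cost, with or without linear side constraints, is computable in polynomial time.

## III. The Memory of a Non-Poisson Stream

Let $a(t)$ be the time elapsed since the last arrival at or before $t$. For an interarrival time $A$ and $\theta>0$, put
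$$\hat F(\theta)=E[e^{-\theta A}],\qquad r_\theta(u)=E[e^{-\theta(A-u)}\mid A>u].$$
Suppose that an exponential service of rate $\theta$ starts when $a(t)=u$, and that each epoch brings one customer. The expected total time that the customers arriving during this service wait for its end is
$$\Psi_\theta(u)=\frac{r_\theta(u)}{\theta\,(1-\hat F(\theta))}.\tag{1}$$
Indeed, an arrival $s$ time units later contributes $e^{-\theta s}/\theta$. Each $\Psi_\theta$ is bounded. For Poisson arrivals it is constant.

**Lemma 3.1:** Let $F$ be nonexponential and satisfy Assumption A. There exist an integer $k\ge2$, a finite set $\Theta$ of positive integers, and real numbers $b_\theta,\alpha_0,\alpha_1,C$ with the following property. If $\Psi=\sum_{\theta\in\Theta}b_\theta\Psi_\theta$, then for every $t>0$ and every stopping time $\tau\le t$ of the arrival process,
$$\left|E\big[\Psi(a(\tau))-\alpha_0-\alpha_1\tau-\tau^k\big]\right|\le Ct^{k+\kappa}.\tag{2}$$

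*Proof:* By (1), we may take $\Psi$ to be any finite combination of the $r_\theta$. Since $\Psi$ is bounded, only small $t$ need be considered. Regard $1,\theta,\hat F,\theta\hat F,\theta^2\hat F$ as sequences indexed by the positive integers.

Suppose first that the last sequence is not in the span of the other four. There are then finitely supported weights $\beta_\theta$ that annihilate those four and satisfy $\sum\beta_\theta\theta^2\hat F(\theta)=2$. We have
$$(1-F(u))\,r_\theta(u)=\hat F(\theta)e^{\theta u}-\int_{[0,u]}e^{\theta(u-s)}\,dF(s).$$
Taylor expansion gives $\sum\beta_\theta\hat F(\theta)e^{\theta u}=u^2+O(u^3)$ and $\sum\beta_\theta e^{\theta u}=O(u^2)$. Hence $\Psi=\sum\beta_\theta r_\theta$ satisfies $\Psi(u)=u^2+O(u^{2+\kappa})$. Also $a(\tau)\le t$, and $a(\tau)=\tau$ outside an event of probability $F(t)$. This proves (2) with $k=2$ and $\alpha_0=\alpha_1=0$.

Otherwise, $\hat F$ agrees at all large integers with a rational function that vanishes at infinity. Such a function is the Laplace transform of an entire function of exponential growth. A Laplace transform is determined by its values at the large integers, so $F$ has an analytic density. In particular $F<1$ everywhere, and the hazard rate $h$ and the function $r=r_1$ are analytic on $[0,\infty)$.

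The generator of the process $a(t)$ acts by
$$\mathcal Lr(u)=r'(u)+h(u)\,(r(0)-r(u)),$$
and Dynkin's formula gives
$$E[r(a(\tau))]=r(0)+E\int_0^\tau\mathcal Lr(a(s))\,ds.\tag{3}$$
We claim that $\mathcal Lr$ is not constant. If it were, (3) and the boundedness of $r$ would force it to be zero. Then $r-r(0)$ would solve a homogeneous linear differential equation with initial value zero, so $r$ would be constant. But $r'=r-h(1-r)$ and $r<1$, so $h$ would be constant and $F$ exponential.

Consequently some multiple $\Psi$ of $r$ satisfies $\mathcal L\Psi(u)=\alpha_1+ku^{k-1}+O(u^k)$ with $k\ge2$. Apply (3) to $\Psi$. Outside an event of probability $F(t)$, we have $a(s)=s$ on $[0,t]$. This gives (2) with $\alpha_0=\Psi(0)$. ■

Through Section V, we fix $F$ and these constants.

## IV. A Scheduling Game with Time-Dependent Costs

A *stochastic formula* [16] is a conjunction of $M$ clauses, each with three literals, in variables $x_1,\dots,x_r$. The variables are set in order. Each is designated to be set either by a player, who sees the earlier values, or by a fair coin. The *value* is the largest probability with which the player can satisfy the formula.

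It is PSPACE-hard to distinguish value one from value at most $1/2$. This is the public-coin, perfect-completeness form of IP = PSPACE [19], combined with the Cook–Levin reduction; see also [6].

We turn a formula into a scheduling problem. The packing gadget is the standard one for graph balancing [7]. The work lies in enforcing it with the costs that Lemma 3.1 provides.

**Bins and walls.** Put $\mu=3M$ and $\nu=2r+M$. For a large integer $D$, let $H=(\nu+1)D$. The interval $[0,H]$ contains $\nu$ subintervals called *bins*, the $l$th starting at $lD$. The first $2r$ have length $\mu$ and correspond to $x_1,\bar x_1,\dots,x_r,\bar x_r$. The others have length two and correspond to the clauses. The intervals outside the bins are *walls*.

**Customers.** A customer is a sequence of tasks of integer length. Some tasks are *pinned*, meaning that they have a target starting time. Others are called *items* and are assigned to bins.

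- Each player variable has an item of length $\mu$, assigned to its two literal bins. Each occurrence of a literal in a clause has a unit item, assigned to the literal bin and the clause bin. The customer carrying such an item has three tasks: a unit task pinned in the wall just before the earlier bin, the item, and a unit task pinned in the wall just after the later bin.
- Each coin variable has a customer whose first task is a unit task pinned in the wall just before its two bins. On completion of that task, a fair coin selects one of the two bins. The second task is an item of length $\mu$, assigned to that bin and pinned at its start.
- The pinned unit tasks above have distinct integer targets. Every remaining unit slot of a wall receives a customer with one pinned unit task.
- Customers with one free unit task are added to make the total length $H$.

Let $L=r+3M$ be the number of items.

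Cut every task into *pieces* of length $1/m$, where $m\ge2$. A *schedule* serves all the pieces in $[0,H]$, respecting the order within each customer. A *strategy* builds a schedule without knowing the coins not yet tossed. For a task $J$, let $s_J$ be its starting time, $e_J$ its completion time, and $y_J$ the time spent on other tasks in between.

**Costs.** Define
$$g(s)=\frac1m\sum_{l=0}^{m-1}(s+l/m)^k .$$
On $[0,H]$ we have $0\le g'\le k(H+1)^{k-1}$ and $g''(s)\ge2s^{k-2}$. Also, $g''$ is bounded below by a positive constant depending only on $k$.

A task pinned at $t$ has penalty
$$f_J(s)=\Gamma\,[\,g(s)-g(t)-g'(t)(s-t)\,].$$
An item assigned to two bins, starting at $t<t'$, has penalty
$$f_J(s)=D^{-k}[\,\ell(s)-g(s)\,],$$
where $\ell$ is the affine function agreeing with $g$ at $t$ and $t'$. Free tasks have $f_J=0$. In each case $f_J$ equals $v_Jg$ plus an affine function, for some number $v_J$.

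Let $\hat g_J$ be the average of the $k$th powers of the starting times of the first $m$ pieces of $J$. The cost of a schedule is
$$Q=\sum_J\big[f_J(s_J)+\gamma y_J+v_J(\hat g_J-g(s_J))\big],\tag{4}$$
summed over the tasks executed.

Call a schedule *good* if the following hold.

(i) Every pinned task starts within $0.1$ of its target, and every $y_J\le0.1$.

(ii) For every item, $[s_J,e_J]$ lies in an assigned bin enlarged by $0.3$ on each side.

A good schedule defines a truth assignment: a literal is false if its bin contains the item of its variable.

**Lemma 4.1:** Let $0<\delta\le1/100$. We can choose $D\ge1/\delta$, $\Gamma$, and $\gamma$, independent of $m$ and polynomially bounded in the formula size and $1/\delta$, so that:

a) Every schedule has $Q\ge-\delta$. A schedule that is not good has $Q\ge1/5$.

b) The assignment of a good schedule satisfies the formula. Under any strategy, the probability of a good schedule is at most the value of the formula.

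c) Any way of playing that always satisfies the formula is reproduced by a strategy whose schedules are good and have $Q\le\delta$.

*Proof:* a) The penalty of an item with two bins has slope at most $k(\nu+2)^{k-1}/D$ in absolute value. It therefore has absolute value at most $k(\nu+2)^k$ on $[0,H]$. Take $D$ large enough that this penalty has absolute value at most $\delta/L$ within distance $\mu+1$ of $t$ or $t'$, and that $D\ge\max\{1/\delta,\,2(\mu+L+1)\}$. Since $t\ge D$,
$$f_J(s)\ge D^{-2}(s-t)(t'-s),\qquad t\le s\le t'.$$
Thus the penalty is at least $1/4$ in every enlarged bin strictly between the two assigned ones.

Next, $0\le\hat g_J-g(s_J)\le kH^{k-1}y_J$. Choose $\Gamma$ so that missing a target by more than $0.1$ costs at least $1+Lk(\nu+2)^k$. Then choose $\gamma$ so that the last two terms in (4) total at least $10\,(1+Lk(\nu+2)^k)\,y_J$. If (i) fails, then $Q\ge1$.

Suppose that (i) holds. Every wall slot is used by its own task for at least $0.8$ time units. The interval $[s_J,e_J]$ of an item therefore overlaps each wall slot by at most $0.3$. Having length at least one, it lies in some enlarged bin. For a pinned item this is the assigned bin. For any other item, the two pinned tasks of its customer confine it to the assigned bins and those between them. Hence $Q\ge-\delta$, and $Q\ge1/4-\delta$ if (ii) fails.

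b) Lengths are integers, so the items in an enlarged bin fit in the bin itself. Every occurrence of a false literal must therefore use its clause bin. That bin holds only two items, so each clause has a true literal.

A player can imitate a strategy as follows. To set $x_i$, he simulates the strategy until the item of $x_i$ starts, and he gives up if the coin of a later variable is needed first. By (i), this never happens on a good schedule.

c) Serve every pinned task at its target and interrupt nothing. On reaching the bins of $x_i$, its value is known or can be chosen. Put the variable item in the false bin and the occurrences of the true literal in the true bin. The other occurrences fit in their clause bins. Free tasks fill the remaining space exactly. Only items with two bins contribute to $Q$, each at most $\delta/L$. ■

If $t_i$ is the starting time of piece $i$, we can rewrite (4) as
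$$Q=\sum_i\Big(\frac{v_i}{m}\,t_i^k+w_it_i+z_i\Big),\tag{5}$$
summed over the pieces executed. Here $\max|v_i|$ and $\sum|w_i|$ are at most a polynomially bounded number $V$ that does not depend on $m$. Only the first piece of a task can have $w_i<0$.

## V. The Dichotomy

We now realize $Q$ through linear holding costs. The construction has small parameters $\epsilon,p,\eta$. We put $\sigma=\epsilon/m$.

Each arrival epoch brings one *probe*. This is a customer with service time $\sigma$ and holding cost one, which leaves after service. With probability $\eta$, the epoch also brings all the customers of Section IV, and we call the batch *full*.

Each piece is a class, and feedback takes a customer through its pieces. The service time of piece $i$ is $\sigma$, except that, for each $\theta\in\Theta$, with probability
$$\pi_{i\theta}=\frac pm\,(b^*V+b_\theta v_i)\tag{6}$$
it is exponential with rate $\theta$. We call this a *stall*. Here $b^*$ is an integer exceeding $1+\max|b_\theta|$. The term $b^*V$ makes the probabilities positive. Because it is common to all pieces, its effect will hardly depend on their order.

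Put $\omega_i=p(\epsilon^{k-1}w_i-\alpha_1v_i/m)$. The holding cost of piece $i$ is the sum of two parts:

- the expected sum of the $\omega_j$ over piece $i$ and the later pieces of its customer;
- $pV'$ times the total length of those pieces, where $V'\ge(2+|\alpha_1|)V$ is a polynomially bounded integer.

This cost is nonnegative, since a negative $w_j$ can remain only when the remaining length is at least one.

To obtain rational data, we round $b_\theta,\alpha_0,\alpha_1$ to within $\epsilon^{k+1}$. The *null instance* is the same construction with $v=w=z=0$ and the same $V,V'$.

Given a policy, its *reference run* is its behavior in a cycle opened by a full batch, when no stall and no further full batch occur. The order of the pieces in this run is a schedule. The arrival times are independent of the coins, so this schedule comes from a randomized strategy. Conversely, every strategy is implemented by a policy that gives priority to probes. Define the policy-independent number
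$$K_0=p\alpha_0E\sum_i v_i/m-p\epsilon^kE\sum_i z_i .$$

**Lemma 5.1:** We can choose $1/\epsilon,1/p,1/\eta,m$ polynomially bounded in the formula size and $1/\delta$ so that the following holds. There is a number $\beta$, the same for the instance and its null instance, such that
$$Z(n)=\frac{c'n/\eta-\beta-K_0}{p\epsilon^k}$$
has these properties.

a) For every policy, $Z(n)\ge E[Q]-\delta$.

b) For every policy that gives priority to probes, $Z(n)\le E[Q]+\delta$.

c) If $J$ is the item of a player variable, then $\sum n_i/(\eta\epsilon)$ is within $\delta$ of $E[e_J]$. The sum is over the pieces of its customer up to the end of $J$.

*Proof:* We write $O^*$ to hide factors polynomial in the formula size and $1/\delta$, and independent of $\epsilon,p,\eta,m$ and of the policy. For small $p$, all holding costs are at most one.

*Step 1: Reduction to one full batch.* Let $N$ be the number of arrival epochs in a cycle and $B$ its busy time. The stall probabilities of a full batch sum to $O^*(p)$. Hence the work $W$ in either kind of batch satisfies $E[e^{W/2}]\le1+O^*(\epsilon+p)$ once $\epsilon$ and $p$ are small.

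Since $\hat F(1/2)<1$, Chernoff's bound shows that $N$ has a geometric tail, uniformly in the parameters and in the batch types. All fixed moments of $N$ and $B$ are therefore bounded. The total customer time in a cycle is at most $(H+1)NB$. By the Cauchy–Schwarz inequality, an event of probability $x$ contributes $O^*(\sqrt x)$ to its expectation.

Let $I_i$ be the total time spent in class $i$ during a cycle. Renewal theory and Wald's identity give $n_i=E[I_i]/E[N]$. A cycle opened by a lone probe contains a second arrival with probability $O(\sigma^\kappa)$. A cycle opened by a full batch contains another full batch with probability $O(\eta)$. In particular $E[N]=1+O(\eta+m^{-\kappa/2})$. For any weights $|u_i|\le1$, it follows that
$$u'n/\eta=E_1\Big[\sum_i u_iI_i\Big]+O^*\big(\eta^{1/2}+m^{-\kappa/2}/\eta\big),\tag{7}$$
where $E_1$ refers to a cycle whose first batch is its only full batch.

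*Step 2: Stalls.* Such a cycle agrees with the reference run until the first stall, and a stall occurs with probability $O^*(p)$. The holding costs of pieces are $O^*(p)$. Their expected total therefore equals its value in the reference run, up to $O^*(p^{3/2})$.

Let $\tau_i$ be the actual starting time of piece $i$ in the reference run. Given that run, the first stall occurs at $i$ and has type $\theta$ with probability $\pi_{i\theta}(1-O^*(p))$. By (1), the probes arriving during this stall wait for its end for an expected total time
$$E\sum_{i,\theta}\pi_{i\theta}\Psi_\theta(a(\tau_i))+O^*(p^2).\tag{8}$$
This is a lower bound on the cost of probes under every policy.

If probes have priority, their remaining cost is $O^*(p^2+1/m)$. Indeed, the expected number of later stalls is $O^*(p^2)$, and each causes bounded expected waiting. Apart from waiting for the end of a stall, a probe stays for at most $\sigma(N+1)$.

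*Step 3: Evaluation.* In the reference run, $\tau_i$ is a multiple of $\sigma$ and $0\le\tau_i-\epsilon t_i\le\sigma N$. The set of times $\tau_i$ differs from $\{0,\sigma,\dots,(mH-1)\sigma\}$ in at most $2N$ elements. So the contribution of $b^*V$ to (8) is a constant, up to $O^*(1/m)$. The same is true of the second part of the holding costs, since the total remaining length falls by $1/m$ with each piece. Let $\beta$ be the sum of these two constants. It does not depend on $v,w,z$.

The first part of the holding costs has expected total $E\sum_i\omega_i(\tau_i+\sigma)$. This follows by summing by parts along each customer, because a coin is independent of the time spent before it is tossed.

The rest of (8) is $(p/m)E\sum_iv_i\Psi(a(\tau_i))$. Condition on the coins and on the randomization of the policy. Each $\tau_i$ is then a stopping time of the arrival process, and $\tau_i\le\epsilon(H+1)$ unless $N>m$. Apply Lemma 3.1 to $\min\{\tau_i,\epsilon(H+1)\}$. Allowing for the rounding, the expression becomes
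$$\frac pm\,E\sum_iv_i(\alpha_0+\alpha_1\tau_i+\tau_i^k)+O^*(p\epsilon^{k+\kappa}+1/m).$$
The terms in $\alpha_1$ cancel against those in the $\omega_i$. Replace $\tau_i$ by $\epsilon t_i$ and use (5). Altogether, $c'n/\eta$ is at least $\beta+K_0+p\epsilon^kE[Q]$, with equality if probes have priority, up to an error
$$O^*\big(p\epsilon^{k+\kappa}+p^{3/2}+\eta^{1/2}+m^{-\kappa/2}/\eta\big).$$
Choose $\epsilon$, then $p$, then $\eta$, and then $m$, so that this error is below $\delta p\epsilon^k$. Each choice is polynomial in the previous ones. This proves a) and b).

For c), apply (7) with weights zero and one. In the reference run, the time spent in the indicated classes is $\epsilon e_J+O(\sigma N)$. Stalls change its expectation by $O^*(p^{1/2})$. The same order of choices makes the total error less than $\delta\epsilon$. ■

We can now state the main result.

**Theorem 5.2:** Let $F$ satisfy Assumption A, and allow batch arrivals.

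a) If $F$ is exponential, the optimal cost can be computed exactly in polynomial time.

b) If $F$ is not exponential, no algorithm computes the optimal cost within a factor $1+\delta$ in time polynomial in the input length and $1/\delta$, unless P = PSPACE.

*Proof:* Part a) is the result of [3] recalled in Section II.

For b), construct the instance and the null instance of a stochastic formula, with tolerance $1/100$ in Lemmas 4.1 and 5.1. Let $C^*$ and $C^*_0$ be their optimal costs. By Lemma 5.1,
$$\frac{(C^*-C^*_0)/\eta-K_0}{p\epsilon^k}$$
is within $0.02$ of the least expected value of $Q$. By Lemma 4.1, it is at most $0.03$ if the formula has value one, and at least $0.07$ if its value is at most $1/2$. Both optimal costs are polynomially bounded, so an inverse polynomial relative error suffices to separate the two cases.

The reduction needs only logarithmically many bits of the finitely many numbers $b_\theta,\alpha_0,\alpha_1$. An algorithm as in b) would therefore give PSPACE $\subseteq$ P/log. By a theorem of Karp and Lipton [11], this implies P = PSPACE. ■

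If the constants of Lemma 3.1 are rational, as they are for Erlang arrivals, the proof is an ordinary polynomial time reduction with two queries.

The next theorem needs no complexity assumption. The *extension complexity* of a polyhedron is the least number of inequalities in a linear system of which it is an affine image.

**Theorem 5.3:** Let $F$ be nonexponential and satisfy Assumption A. There are constants $c_1,c_2>0$ and instances with batch arrivals and arbitrarily many classes $R$ with the following property. Every polyhedron within Hausdorff distance $R^{-c_1}$ of $X$ has extension complexity at least $2^{R^{c_2}}$.

*Proof:* Let $\mathrm{COR}(q)$ be the convex hull of the matrices $xx'$, $x\in\{0,1\}^q$. It satisfies
$$\langle2\,\mathrm{diag}(u)-uu',\,Y\rangle\le1,\qquad u\in\{0,1\}^q.\tag{9}$$
Braun, Fiorini, Pokutta, and Steurer [4] prove that a polyhedron has extension complexity $2^{\Omega(q)}$ if it contains $\mathrm{COR}(q)$ and satisfies (9) with right-hand side two.

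Take a formula in player variables $x_{ab}$, $1\le a,b\le q$, which states that $x_{ab}=x_{aa}\wedge x_{bb}$. In a good schedule, the item $J$ of the $l$th variable has $(e_J-\mu)/D-(2l-1)$ within $\delta$ of the value of that variable. In any schedule this quantity is $O(\nu)$. Lemma 5.1 c) gives an affine map $Y(n)$ that approximates the expectations of these quantities within $\delta$. Distances below are in the maximum norm.

If $n\in X$ and $Z(n)\le4\delta$, Lemmas 4.1 and 5.1 show that the schedule is good with probability at least $1-30\delta$. So $Y(n)$ is within $O(\nu\delta)$ of $\mathrm{COR}(q)$. Conversely, each vertex of $\mathrm{COR}(q)$ is within $2\delta$ of $Y(n)$ for some $n\in X$ with $Z(n)\le2\delta$.

Let $\delta$ be a small constant times $1/(\nu q^2)$. Then $R\ge q$, and $R$ and the Lipschitz constants of $Y$ and $Z$ are polynomial in $q$. Let $P$ be a polyhedron within $R^{-c_1}$ of $X$. For large $c_1$, the polyhedron
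$$Y\big(P\cap\{Z\le3\delta\}\big)+[-3\delta,3\delta]^{q\times q}$$
contains $\mathrm{COR}(q)$ and lies within $O(\nu\delta)$ of it. It therefore satisfies (9) with right-hand side two. Its extension complexity exceeds that of $P$ by at most $2q^2+1$, and the result follows. ■

## VI. Deterministic Arrivals and One Side Constraint

In this section customers arrive one at a time. The model is that of [3], with the Poisson stream replaced by equally spaced arrivals. We first describe a system of permitted moves that simulates a counter machine. We then enforce the permissions with one linear inequality in $n$. The notation of Sections IV and V is no longer in force.

**Programs.** Fix distinct odd primes $p_1,p_2,\dots$. The *signature* of $d$ nonnegative counters records which of them are zero, and the residue of counter $i$ modulo $p_i$. A *program* maps each signature to an instruction $+i$, $-i$, or *halt*. It starts with all counters at zero, and its run never decrements a zero counter.

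**Lemma 6.1:** It is undecidable whether a program halts.

*Proof:* Halting is undecidable for two-counter machines started at zero [14]. We may assume that each nonhalting state changes one counter by one, and then chooses its successor by testing the counters for zero. Let the state also record the residues of the two counters. Consecutive states are then distinct.

Give each state $s$ two further counters, $u_s$ and $u_s'$, used as flags. When no flag is raised, raise $u_s$ for the initial state. When only $u_s$ is raised and the residues agree with $s$, perform the operation of $s$, or halt. When the residues disagree, the operation has been performed, and the signature determines the successor $t$. Now raise $u'_t$, lower $u_s$, raise $u_t$, and lower $u'_t$. Each instruction is determined by the current signature. ■

**Moves and permissions.** There is a pool $O$, gates $G_0,G_1,\dots,G_d,G_*$, a class $W$, and classes $A_i,B_i$ for $1\le i\le d$. We call these the *main classes*. A *move* advances one customer. From $O$ it goes to a uniformly random gate, and it then follows one of the routes
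$$G_0\to W\to\text{exit},\qquad G_i\to A_i\to B_i\to\text{exit},\qquad G_*\to\text{exit}.$$

The value of counter $i$ is $|A_i|+|B_i|$, where bars denote populations. The counter *appears zero* if $|A_i|=0$ and $p_i$ divides $|B_i|$. The *current instruction* is the one the program gives when "zero" is replaced by "appears zero."

A configuration is *regular* if the gates together hold at most one customer, $|W|\le1$, and every $|A_i|\le2$. In a regular configuration, moves are permitted as follows.

| Move from | Permitted when |
|---|---|
| $O$ | all gates are empty |
| $G_0$ | $W$ is empty and all counters appear zero |
| $G_i$ | $A_i$ holds at most one customer, and either $W$ is empty or the instruction is $+i$ |
| $A_i$ | $G_i$ is empty |
| $B_i$ | $G_i$ is empty, counter $i$ does not appear zero, and either $W$ is empty or the instruction is $-i$ |
| $W$, $G_*$ | always |

One rule overrides the table. While $G_*$ is occupied, all other moves are forbidden, unless $W$ is occupied and the instruction is *halt*. Permitted moves preserve regularity.

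**The queue.** Assign distinct odd primes to the main classes other than $O$, with $p_i$ assigned to $B_i$. Let $K$ be their product. Let $u_j\in\mathbb Z_K$ be one modulo the prime of class $j$ and zero modulo the others, and put $u_O=u_{\rm exit}=0$.

The residue $\sum_ju_j|j|$ of a regular configuration determines its permitted moves. Put $\chi_j(x)=1$ if $x$ is the residue of a regular configuration in which a move from $j$ is forbidden, and $\chi_j(x)=0$ otherwise. No regular configuration has residue $K-1$.

Arrivals occur every $K+\sigma$ time units; rescaling time makes this one. Each arrival is a *probe* with service time $\sigma$. After service it joins $O$ with a positive probability, small enough for stability, and otherwise leaves. All other services are called *tasks* and have integer lengths. The *phase* is the time spent on tasks in the current cycle, reduced modulo $K$.

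A move from $j$ to $j'$ consists of $s$ *steps*, where $1\le s\le K$ and $s\equiv u_{j'}-u_j \pmod K$. A step is a unit task, then a task of random length $l\in\{1,\dots,K\}$, and then $2K-l$ unit tasks. The first unit task of the move is the service of class $j$. Every other task has its own *intermediate* class. Feedback selects $j'$ and, independently, the lengths $l$, so all service times are deterministic.

A step has length $2K+1\equiv1 \pmod K$. Hence the phase equals the residue of the configuration whenever no move is partly executed. Also, the total task time of each customer is a multiple of $K$.

It remains to specify the distribution of $l$. For $y\in\{0,\dots,K-1\}$, put
$$\psi(y)=\frac1K\sum_{l=1}^K(y+l-K)^+,\qquad S=\sum_y\psi(y),$$
and extend $\psi$ periodically. In every step but the first, $l$ is uniform. In the first step of a move from $j$, choose its distribution so that, for every phase $x$ and $y=(x+1)\bmod K$,
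$$E[(y+l-K)^+]=\psi(y)+\zeta\big(\chi_j(x)+1_{\{x=0\}}\big).\tag{10}$$
This is possible for a small rational $\zeta\in(0,1)$. The functions $(y+l-K)^+$, $2\le l\le K$, form a triangular basis of the functions vanishing at $y=0$. The perturbation in (10) vanishes there, and the probability of $l=1$ restores the normalization.

Finally, put $\gamma=5K^3$ and $\sigma=\zeta/\gamma$. Let $\rho_i$ be the load of class $i$ and $\rho$ the total load of tasks. These are computable rational numbers. The side constraint is
$$(n_{\rm probe}-\rho_{\rm probe})+\gamma\sum_{i\ \rm intermediate}(n_i-\rho_i)\le\Big(\frac S{2K+1}+\zeta\Big)\frac\rho K.\tag{11}$$
A move is *interrupted* if a task of another customer is served while the move is partly executed.

**Lemma 6.2:** A policy satisfies (11) if and only if, with probability one, it gives priority to probes, interrupts no move, and makes only permitted moves.

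*Proof:* Consider a cycle with total task time $\ell K$. If $\ell=0$, nobody waits. Otherwise the cycle has exactly $\ell$ arrivals, numbered $0,\dots,\ell-1$, and the server is busy throughout. Let $T$ be the total waiting time of probes plus $\gamma$ times the total waiting time in intermediate classes. By renewal theory, (11) is equivalent to
$$E[T]\le\Big(\frac S{2K+1}+\zeta\Big)E[\ell].$$

Probes are indistinguishable, so we may serve them in order of arrival. If probe $q$ starts after a total task time $x$, the clock reads $x+q\sigma$, and it has waited $x-qK$. Let $x_q$ be the first task boundary at or after $qK$. Call the probe *late* if $x>x_q$, in which case $x\ge x_q+1$. Probes have priority exactly when none is late. Moreover,
$$\sum_q(x_q-qK)=\sum_{\rm tasks}(y+l-K)^+=:U,$$
where $y$ is the starting phase of a task and $l$ its length. Unit tasks contribute nothing to $U$.

Let $N_{\rm late}$, $N_{\rm int}$, and $N_0$ count the late probes, the interrupted moves, and the moves starting at phase zero. An interrupted move adds at least $\gamma$ to $T$. A probe served during a partly executed move adds at least $\gamma\sigma=\zeta$. If no move is partly executed at $x_q$, then $x_q=qK$, because moves end with unit tasks, and a move starts there at phase zero. Therefore
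$$T\ge U+\zeta(\ell-N_0)+\gamma N_{\rm int}+(1-\zeta)N_{\rm late},\tag{12}$$
with equality if $N_{\rm int}=N_{\rm late}=0$.

Consider a move from $j$ with $s$ steps, starting at phase $x$. Its *nominal cost* is the amount it would contribute to $U$ if uninterrupted. This is at most $K^2$. By (10), its expectation given the past and the destination of the move is
$$\sum_{i=1}^s\psi(x+i)+\zeta\big(\chi_j(x)+1_{\{x=0\}}\big).$$

Label each unit slot of task time by the phase at its end. Over the slots of an uninterrupted move, $\psi$ sums to $2sS+\sum_{i=1}^s\psi(x+i)$. Over the slots of any move, it sums to at most $3K^3$. Over the whole cycle it sums to $\ell S$, and the cycle has $\ell K/(2K+1)$ steps. It follows that
$$E[U]\ge E\Big[\frac{\ell S}{2K+1}+\zeta N_0+\zeta\sum_{\rm moves}\chi_j(x)-4K^3N_{\rm int}\Big],$$
with equality if no move is interrupted. Combining this with (12),
$$E[T]-\Big(\frac S{2K+1}+\zeta\Big)E[\ell]\ \ge\ E\Big[K^3N_{\rm int}+(1-\zeta)N_{\rm late}+\zeta\sum_{\rm moves}\chi_j(x)\Big].$$
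Equality holds if $N_{\rm int}=N_{\rm late}=0$ almost surely. Thus (11) holds exactly when all three terms on the right vanish. Without interruptions, configurations are regular up to the first forbidden move, and that move has $\chi_j(x)=1$. This proves the lemma. ■

Let $\pi^0$ be a strict priority policy that serves probes first, then intermediate classes, then main classes other than $O$, and finally $O$. It takes one customer at a time from the pool to the exit. All its moves are permitted, so it satisfies (11).

**Lemma 6.3:** The policy $\pi^0$ maximizes $n_{G_*}$ subject to (11) if and only if the program does not halt.

*Proof:* Consider a policy that satisfies (11). When a customer enters $G_*$, the phase is nonzero, so no probe is waiting. The customer therefore waits only if another move precedes its own. Under $\pi^0$ it never waits.

We claim that, with probability one, a counter that appears zero is zero. A first exception must be created by a move from $A_i$ or $B_i$, so $G_i$ is then empty. With positive conditional probability, no further customer joins the pool in this cycle, and those already in it all go to $G_*$. On that event no permitted move ever changes counter $i$. Yet $B_i$ is nonempty and the server cannot idle. A forbidden move must occur, contrary to Lemma 6.2. (Enforcing a zero test by a continuation that would expose a false claim is an idea from [13].)

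Consequently all counters are zero when a customer enters $W$. While it stays there, the counters follow the run of the program. If the program does not halt, the exception in the overriding rule never applies. Then nobody waits in $G_*$, and $\pi^0$ is optimal.

Suppose that the program halts. We describe a better policy, which gives priority to probes and interrupts no move. It follows $\pi^0$ until a customer enters $W$. It then executes the program, keeping $|A_i|=1$ between instructions for every positive counter.

- For $+i$, it draws a customer from the pool. If the customer lands in $G_i$, it is moved to $A_i$. If now $|A_i|=2$, one customer is moved to $B_i$.
- For $-i$, it moves a customer out of $B_i$. If $B_i$ is empty, it first moves the customer in $A_i$ there.
- For *halt*, it draws a customer. If the customer lands in $G_*$, it serves $W$ before $G_*$.

After the last of these, or if a required draw is impossible or lands in the wrong gate, the policy cleans up. It empties $G_*$ and then $W$. It treats a customer in $G_i$, $i\ge1$, as an increment, decrements all counters to zero, and resumes $\pi^0$. All these moves are permitted, so (11) holds.

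Every move spans an arrival. Hence, with positive probability, the pool stays nonempty and the finitely many draws all land in the required gates. A customer then waits in $G_*$, and $n_{G_*}$ exceeds its value under $\pi^0$. ■

**Theorem 6.4:** Consider Klimov's problem with single arrivals, deterministic interarrival and service times, rational data, nonnegative holding costs, and one linear side constraint. It is undecidable whether a given feasible strict priority policy is optimal among the policies of Definition 2.1.

*Proof:* The construction is effective. Lemmas 6.1 and 6.3 give the result for the cost $-n_{G_*}$. To make the costs nonnegative, let $f_i$ be the expected total remaining work of a waiting class $i$ customer. The mean workload is the same under all policies, and it differs from $\sum_if_in_i$ by a policy-independent term for elapsed service. Adding $\sum_if_in_i$ to the cost therefore leaves the optimal policies unchanged. The resulting coefficients are nonnegative, since $f_{G_*}\ge1$. ■

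In particular, no algorithm can produce, for all such instances, an exact description of $X$ by finitely many rational linear or polynomial constraints with auxiliary variables. Such a description would decide the question in Theorem 6.4.

## VII. Concluding Remarks

Among renewal batch arrivals satisfying Assumption A, Poisson arrivals are the only ones for which the achievable region always has a linear description of polynomial size. Unless P = PSPACE, they are also the only ones for which the optimal cost can be computed efficiently to arbitrary accuracy.

Three questions remain open. First, Theorems 5.2 and 5.3 use batches to assemble many customers at a known point of the renewal process. We have not proved them for single arrivals with an arbitrary nonexponential distribution. Second, all our results assume that the server does not idle while work is present. Third, the hardness in Theorem 5.2 concerns inverse polynomial relative errors, and it does not rule out a polynomial time algorithm for each fixed relative error.
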